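# BOX-CONSTRAINED QUADRATIC PROGRAMMING WITH A STRONGLY STABLE SOLUTION PATH IS UEOPL-COMPLETE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A symmetric matrix $Q$ and a vector $c$, with rational entries written in binary, define a parametric quadratic program:

$$\text{P}(\tau)\qquad \text{minimize }\ \tfrac12x^TQx+c^Tx+\tau\sum_i x_i\quad\text{subject to }\ x\in[0,1]^n .$$

Suppose that, for all $\tau\ge0$, all stationary solutions are strongly stable in Kojima's sense. They then form one path of global minimum solutions, without turning points, from the origin to the solution of P(0). We prove that computing this solution is complete for the promise version of the class UEOPL (Unique End of Potential Line). The total search problem, which also accepts certificates that the assumption fails, is UEOPL-complete. In particular, exact minimization over a box of a quadratic function with only one Kuhn–Tucker point is hard for the promise class. If strong stability is assumed only on the component of the stationary set through the origin, computing the end of that component is PSPACE-complete.

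AMS Subject Classification: 90C20, 90C31, 90C33, 68Q17

Key Words: Quadratic Program, Strong Stability, Parametric Program, Continuous Deformation, Total Search Problem

## SIGNIFICANCE AND EXPLANATION

A difficult minimization problem is often treated by deforming an easy problem into it and tracking the solution. The solution may vanish or split on the way, or it may arrive at a point which is not the minimum. We determine how much difficulty remains when these failures are excluded. For quadratic functions and bounds on the variables, exact solution is still as hard as finding the end of an arbitrary long reversible computation whose intermediate states can be verified.

## 1. INTRODUCTION.

We write $e$ for a vector of ones, $\|\cdot\|$ for the Euclidean norm, and $\alpha^+=\max\{0,\alpha\}$. Let $Q$ be a symmetric rational $n\times n$ matrix, $c$ a rational vector, and $f(x)=\frac12x^TQx+c^Tx$. For $\tau\ge0$ consider the program

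$$\text{P}(\tau)\qquad \text{minimize }\ f(x)+\tau e^Tx\quad\text{subject to }\ x\in[0,1]^n .$$

A feasible $x$ is a *stationary solution* if the gradient $g=Qx+c+\tau e$ satisfies $g_i\ge0$ whenever $x_i<1$, and $g_i\le0$ whenever $x_i>0$. Let $\kappa$ be the least integer exceeding $\sum|Q_{ik}|+\sum|c_i|$. For $\tau\ge\kappa$ the gradient is positive on the box, so only the origin is stationary. Put

$$\Sigma=\{(x,\tau):0\le\tau\le\kappa,\ x\text{ is a stationary solution to P}(\tau)\},$$

and let $\Sigma^0$ be the connected component of $(0,\kappa)$ in $\Sigma$.

**Definition** (Kojima [11]). A stationary solution $x$ is *strongly stable* (s-stable) if it has a neighborhood $\mathcal U$ with the following property. Every sufficiently small $C^2(\mathcal U)$ perturbation of the objective and constraint functions has exactly one stationary solution in $\mathcal U$, and this solution tends to $x$ as the perturbation tends to zero.

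With $\tau=(1-t)\kappa$, the family P($\tau$) is a deformation of the type in Corollary 7.2 of [11]. Kojima showed that strong stability along such a path makes it a curve of local minimum solutions on which $f$ does not increase. We ask whether strong stability also makes the solution easy to compute, by any method. The most favorable assumption is:

**Condition 1.1.** For every $(x,\tau)\in\Sigma$, the solution $x$ is s-stable.

Under this condition each P($\tau$) has exactly one stationary solution (Lemma 2.2). To obtain a problem which is meaningful for all data, we define STABLE PATH as follows. Given $(Q,c)$, find one of:

(1-1) a stationary solution to P(0);

(1-2) a point $(x,\tau)\in\Sigma$ at which $x$ is not s-stable;

(1-3) two points $(x,\tau),(x',\tau)\in\Sigma$ with $x\ne x'$.

Answers are rational and of polynomial length. We call (1-2) and (1-3) *violations*.

Section 2 recalls the class UEOPL of Fearnley, Gordon, Mehta and Savani [6]. It contains the P-matrix linear complementarity problem, simple stochastic games and unique sink orientations. In Section 3 we construct a quadratic form whose nonnegative zeros represent a reversible computation. In Section 4 we add terms which rule out stationary solutions that do not represent a state of that computation.

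In Section 5 we prove the main result: **STABLE PATH is UEOPL-complete, and solving P(0) under Condition 1.1 is complete for the promise version of UEOPL.** In Section 6 we show that the problem becomes CLS-complete when (1-3) is not accepted. We also show that computing the end of $\Sigma^0$ is PSPACE-complete when s-stability is assumed on $\Sigma^0$ alone, which is the hypothesis of Theorem 7.1 of [11].

The closest earlier result is the theorem of Fearnley, Goldberg, Hollender and Savani [5] that finding a stationary solution of a quadratic program over a box is CLS-complete. Deligkas, Fasoulakis and Ioannidis [3] extended it to unary data. These theorems allow many stationary solutions and assert no stability. Exponentially long paths occur even for convex programs (Murty [16], Mairal and Yu [14]), but those programs are solvable in polynomial time [12]. The PSPACE-completeness theorems of Goldberg, Papadimitriou and Savani [8] concern homotopies for fixed points and games. The UEOPL-complete problems in [6] take circuits as input, and further complete problems are asked for there. The input of STABLE PATH is just a matrix and a vector.

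Several ingredients are borrowed. The terms $(y-z-r)^2+2yz$ with geometrically decreasing weights are a version of the gates in [5]. Penalizing incompatible variables by their product goes back to Motzkin and Straus [15], and we use Bennett's reversible simulation [1]. An exponentially long path drives a circuit in Fearnley and Savani [7]. The parameter of Lemke's method [13] serves as a potential in [6]. The new steps are Lemmas 3.2–4.2, which control all stationary solutions, saddle points included, and retain strong stability where the active set changes.

## 2. PRELIMINARIES.

The active constraint gradients of a box are linearly independent. For a stationary solution $x$ with gradient $g$, let

$$I=\{i:0<x_i<1\},\qquad D=\{i\notin I:g_i=0\}.$$

**Lemma 2.1** (Kojima). *The solution $x$ is s-stable if and only if $Q_{II}$ is nonsingular and $Q_{DD}-Q_{DI}Q_{II}^{-1}Q_{ID}$ is positive definite, conditions on empty matrices being void. In that case $\Sigma$ is, near $(x,\tau)$, the graph of a continuous function on a neighborhood of $\tau$ in $[0,\kappa]$.*

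*Proof.* By Corollaries 3.6 and 4.3 of [11], s-stability means that the determinants $\det Q_{JJ}$, $I\subset J\subset I\cup D$, have a common nonzero sign. Their quotients by $\det Q_{II}$ are the principal minors of the stated Schur complement. The last assertion follows from Theorem 6.2 of [11]. Q.E.D.

In particular, $x$ is s-stable if $Q$ is positive definite on the coordinates with $g_i=0$. The test takes polynomial time and depends only on $I$ and $D$. Hence, if Condition 1.1 fails, it fails at a rational point of polynomial length.

**Lemma 2.2.** *Let $\Sigma'$ be $\Sigma$ or $\Sigma^0$. If all its points are s-stable, it is the graph of a continuous function on $[0,\kappa]$.*

*Proof.* The set $\Sigma'$ is compact, and its projection to $[0,\kappa]$ is a local homeomorphism. The number of points in a fiber is therefore constant. At $\kappa$ it is one. Q.E.D.

We next recall the definitions in [6]. An instance of UNIQUE END OF POTENTIAL LINE consists of circuits $S^+,S^-$ mapping binary strings of a fixed length to such strings, and a circuit $\Phi$ with values in $\{0,\dots,T\}$, where $T\ge1$. They satisfy $S^-(0)=0\ne S^+(0)$ and $\Phi(0)=0$. One seeks any of:

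(2-1) an *end*, that is, a string $v$ with $S^-(S^+(v))\ne v$;

(2-2) a string $v$, not an end, with $S^+(v)\ne v$ and $\Phi(S^+(v))\le\Phi(v)$;

(2-3) a string $v\ne0$ with $S^+(S^-(v))\ne v$;

(2-4) strings $v\ne v'$, neither fixed by $S^+$, with $\Phi(v)=\Phi(v')$ or $\Phi(v)<\Phi(v')<\Phi(S^+(v))$.

The last three are violations. UEOPL consists of the search problems reducible to this one in polynomial time. PromiseUEOPL is defined likewise from the instances without violations. A reduction is *promise-preserving* if it maps instances without violations to instances without violations. Omitting (2-4) gives the class EOPL, and $\mathrm{EOPL}=\mathrm{PPAD}\cap\mathrm{PLS}=\mathrm{CLS}$ [4, 9].

We use a normal form similar to the grid formulations in [9]. An instance of LAYERS consists of a binary integer $T\ge1$, sets $V_0,\dots,V_T$ of strings, a string $v_0\in V_0$, and maps $S_j^\pm$. Membership in $V_j$ and the maps are given by circuits with input $(j,v)$. A *state* is a pair $(j,v)$ with $v\in V_j$. It is *regular* if

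$$\begin{aligned}
j<T&\ \Longrightarrow\ S_j^+(v)\in V_{j+1}\ \text{ and }\ S^-_{j+1}(S_j^+(v))=v,\\
j>0&\ \Longrightarrow\ S_j^-(v)\in V_{j-1}\ \text{ and }\ S^+_{j-1}(S_j^-(v))=v,\\
j=0&\ \Longrightarrow\ v=v_0 .
\end{aligned}\tag{2-5}$$

One seeks a state with $j=T$, an irregular state, or two distinct states with the same $j$. The last two are violations. If every state is regular, every $V_j$ is a singleton.

**Lemma 2.3.** *LAYERS is UEOPL-complete under promise-preserving reductions. Without its third kind of answer it is EOPL-complete.*

*Proof.* Given an instance of LAYERS, assign potential $j$ to the pair $(j,v)$. Give a state the successor $(j+1,S_j^+(v))$ if $j<T$, and the predecessor $(j-1,S_j^-(v))$ if $j>0$. In all other cases let the maps fix the pair. Rename $(0,v_0)$ as $0$. An answer (2-1) or (2-3) is then a state which is irregular or has $j=T$. Type (2-2) does not occur, and (2-4) gives two states with the same $j$. If all states are regular, there is no violation.

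Conversely, given $S^\pm$ and $\Phi$, let

$$V_j=\{v:\ \Phi(v)\le j,\text{ and either }v\text{ is an end or }j<\Phi(S^+(v))\},\qquad V_{-1}=\emptyset .$$

Put $S_j^\pm(v)=v$ if $v\in V_{j\pm1}$, and $S_j^\pm(v)=S^\pm(v)$ otherwise. We may assume that $v_0=0$ lies in $V_0$, since otherwise it satisfies (2-2). Elements of $V_T$ are ends. Two elements of one $V_j$ include an end or satisfy (2-4).

It remains to show that a state $(j,v)$ is regular if none of $v,S^+(v),S^-(v)$ satisfies (2-2) or (2-3). The first two implications of (2-5) are immediate when $v$ also belongs to the adjacent layer in question.

Suppose $j<T$ and $v\notin V_{j+1}$. Then $v'=S^+(v)$ satisfies $\Phi(v')=j+1$ and $S^-(v')=v\ne v'$. If $v'$ is not an end, then $S^+(v')\ne v'$, so $\Phi(S^+(v'))>j+1$. In either case $v'\in V_{j+1}\setminus V_j$, which gives the first implication.

Suppose $v\notin V_{j-1}$. Then $\Phi(v)=j$. If $v=0$, then $j=0$ and the last two implications hold. Otherwise $v'=S^-(v)$ satisfies $S^+(v')=v$ and is not an end. Also $v'\ne v$, because a string fixed by both circuits lies in no layer. Hence $\Phi(v')<j$. Thus $j>0$ and $v'\in V_{j-1}\setminus V_j$, as required. Q.E.D.

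## 3. NONNEGATIVE ZEROS OF THE FORM $W$.

In this section and the next we fix an instance of LAYERS in which $(0,v_0)$ is regular. The letter $C$ denotes positive bounds, not always the same, which depend only on this instance. Each is obtained by elementary arithmetic from the dimensions and coefficients below, and is computable in polynomial time. The rational constants $\eta,\varepsilon,K,M,A,B,U$ will be chosen in this order, also in polynomial time.

We first encode the layer number. Let $k$ be the least integer with $2^k>T$. For $0\le j<2^k$ define

$$t_1=j-\tfrac12(2^k-1),\qquad t_{h+1}=|t_h|-2^{k-h-1}\quad(1\le h\le k).$$

For $h\le k$, induction shows that $t_h\in\mathbb Z+\frac12$ and $|t_h|<2^{k-h}$. Thus $t_{k+1}=0$. The signs $\gamma_h(j)=\operatorname{sign}t_h$ determine $j$ by backward recursion. They form a Gray code $\gamma(j)\in\{-1,1\}^k$.

Next we build a reversible circuit with $k$ code wires, wires for $v$, and work wires. The values on code wires are written $\pm1$. A gate permutes the assignments to at most three wires. An identity gate on one wire may carry a *restriction* prescribing its value. We use two blocks of polynomial size.

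The *check block* opens with an identity gate on every wire, restricted to $0$ on the work wires. It computes the truth value of "$j\le T$ and $v\in V_j$", passes it through an identity gate restricted to $1$, and reverses the computation. The block acts as the identity. Its restrictions hold exactly when its input is $(\gamma(j),v,0)$ for a state $(j,v)$.

The *update block* touches every wire and has no restrictions. It sends $(\gamma(j),v,0)$ to $(\gamma(j+1),S_j^+(v),0)$ whenever $j<T$ and $S_{j+1}^-(S_j^+(v))=v$. As in [1], it computes the new pair on work wires, erases the old pair by means of the backward map, and exchanges the two registers.

Pad both blocks with identity gates to a common length $\ell\ge2$. A *round* consists of seven check blocks followed by one update block, and has length $L=8\ell$. Repeat it in both directions. Number the gates of round $j$ by

$$m=jL+i,\qquad -4\ell\le i<4\ell,$$

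and call $i$ the *cell* of $m$. A *label* of a gate, or of its cell, is an input assignment which respects its restriction. There are at most eight labels. Two gates are *linked* if they are consecutive on a wire. Since every block touches every wire, linked gates have distance less than $2\ell$. Their labels *disagree* if, on such a wire, the output of the earlier gate differs from the input of the later one.

We now construct a clock which selects a moving window of gates. Put $H=TL$. Let $\xi$ consist of variables $p,q$ and $y_{ih},z_{ih}$, where $i$ is a cell and $1\le h\le k+2$. Define linear forms

$$\begin{aligned}
r_{i1}&=Hp-\bigl(i+\tfrac12(2^k-1)L\bigr)(p+q),\\
r_{i,h+1}&=y_{ih}+z_{ih}-2^{k-h-1}L(p+q)\qquad(1\le h\le k),\\
r_{i,k+2}&=y_{i,k+1}+z_{i,k+1}-3\ell(p+q),
\end{aligned}$$

and, with $\omega_h=4\cdot24^{k+2-h}$, the quadratic form

$$W_0(\xi)=\sum_{i,h}\omega_h\bigl[(y_{ih}-z_{ih}-r_{ih})^2+2y_{ih}z_{ih}\bigr].$$

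For given $p,q\ge0$ it has exactly one nonnegative zero $\xi(p,q)$, obtained recursively from $y_{ih}=r_{ih}^+$ and $z_{ih}=(-r_{ih})^+$. This zero is $C$-Lipschitz in $(p,q)$.

For $0\le s\le H$ write $\xi[s]=\xi(s/H,1-s/H)$. Every cell $i$ contains a gate $m=jL+i$ with $0\le j\le T$ and $|s-m|\le4\ell$. For any such gate, induction gives $r_{ih}=Lt_h\pm(s-m)$ at $\xi[s]$ for $h\le k+1$. Therefore

$$\gamma_h(j)\,r_{ih}\ge4\ell-|s-m|\quad(h\le k),\qquad r_{i,k+2}=|s-m|-3\ell. \tag{3-1}$$

**Lemma 3.1.** *For all $\xi$, and for $\xi\ge0$ in the second inequality,*

$$W_0(\xi)+C(p^2+q^2)\ge\tfrac12\|\xi\|^2,\qquad W_0(\xi)\ge\|\xi-\xi(p,q)\|^2 .$$

*Proof.* For real $y,z,r$ we have

$$(y-z-r)^2+2yz\ge\tfrac12(y^2+z^2)-3r^2.$$

If $p=q=0$, then $r_{i1}=0$ and $r_{i,h+1}^2\le2(y_{ih}^2+z_{ih}^2)$. Since $\omega_h/2-6\omega_{h+1}=\omega_h/4\ge1$ and $\omega_{k+2}=4$, we get $W_0(\xi)\ge\|\xi\|^2$ on this subspace. Young's inequality for the terms containing $p$ or $q$ gives the first assertion.

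For the second, expand $W_0$ at $\xi(p,q)$. The linear term is nonnegative because that point minimizes $W_0$ on the orthant, and the displacement has $p=q=0$. Q.E.D.

Replace each $z_{i,k+2}$ by a sum of new variables, one for each label of cell $i$. Let $x\in\mathbb R^N$ be the resulting vector of variables, and let $\pi x=\xi$ be obtained by forming these sums. The following pairs of variables are *conflicts*:

(a) the variables of disagreeing labels of two linked gates;

(b) in the cell $i$ of the opening gate on code wire $h$ of a check block, the label $+1$ with $z_{ih}$, and the label $-1$ with $y_{ih}$.

Define

$$W(x)=W_0(\pi x)+\sum_{\text{conflicts }\{a,a'\}}x_ax_{a'} .$$

Thus $W$ is a positive combination of squares and of products of two variables, each product having coefficient at least one. Call the factors of such a product *opposed*. For $x\ge0$ and opposed $a,a'$,

$$x_ax_{a'}\le W(x);\qquad W(x)=0\ \Longrightarrow\ \nabla W(x)\ge0\ \text{ and }\ \partial_aW(x)\ge x_{a'} . \tag{3-2}$$

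Fix $s\in[0,H]$, and let $j(s)$ be the round containing gate $\lfloor s\rfloor$. The *inner* and *outer windows* consist of the gates with

$$|m-s|\le3\ell-\tfrac12\qquad\text{and}\qquad|m-s|<3\ell+\tfrac12,$$

respectively. Gates of the outer window have distinct cells and lie in rounds $0,\dots,T$. The inner window contains a whole check block of round $j(s)$: take the block containing $\lfloor s\rfloor$, or the preceding block if that is an update. Call it the *reference block*.

Suppose $(j,v)$ is a regular state with $j=j(s)$. Put $(\gamma(j),v,0)$ on the wires at the reference block and run the circuit in both directions. By (2-5), this *run* carries states, with the correct round numbers, through all check blocks meeting the outer window. So it assigns a label to every gate of that window.

For a gate $j'L+i$ of the outer window and $h\le k$, call $z_{ih}$ *wrong* if $\gamma_h(j')=1$, and call $y_{ih}$ wrong otherwise. Let $J=J(s,v)$ consist of the run's label variables on the outer window, and of all non-label variables which are not wrong.

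The set $J$ has at most one label in each cell, and it contains no conflict. This is clear for (b). For (a), suppose that $m,m''$ are in the outer window and that $m$ is linked to a gate $m'\equiv m''\pmod L$. Then $|m'-m''|\le(2\ell-1)+6\ell<L$. So $m'=m''$, and the labels agree.

By (3-1), for $s'\in[0,H]$ with $|s'-s|\le\frac14$ there is a unique $\zeta(s')\ge0$, supported in $J$, with $\pi\zeta(s')=\xi[s']$. It satisfies $W(\zeta(s'))=0$. Moreover:

(3-3) Each variable outside $J$ is opposed to a variable in $J$, its *guard*, which is at least $\frac12$ at $\zeta(s)$ and at least $\frac14$ at every such $\zeta(s')$.

Indeed, a wrong variable is guarded by its partner $y_{ih}$ or $z_{ih}$. A label in a cell absent from the outer window is guarded by $y_{i,k+2}$. Finally, consider a label differing from the run at a gate $m$ of the outer window. If $m\ge s$, choose an input wire on which it differs and take the preceding gate on that wire. If $m<s$, it differs on an output wire, because the gate is a permutation; take the next gate on that wire. In either case the chosen gate lies in the inner window, and its label in the run is a guard. The bounds follow from (3-1).

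Let $x^0=\zeta(0)$ for the state $(0,v_0)$. Let $\nu(x)$ be the sum of the variables, other than $p$, which vanish at $x^0$. For $0<\eta\le1$ define

$$\sigma(x)=p+\eta\nu(x),\qquad\lambda(x)=\sigma(x)+q.$$

Then $\sigma(x^0)=0$ and $\lambda(x^0)=1$. For $x\ge0$ we have $0\le\sigma(x)\le\lambda(x)$ and

$$\|x\|^2\le C\bigl(W(x)+\lambda(x)^2\bigr), \tag{3-4}$$

$$\nabla W(x)^Tx^0=\nabla W(x^0)^Tx\le C\sigma(x)/\eta . \tag{3-5}$$

The first follows from Lemma 3.1 and $\|x\|\le\|\pi x\|$. The second holds because $\nabla W(x^0)$ vanishes on the support of $x^0$.

**Lemma 3.2.** *The following holds when $\eta\le1/C$. Let $\theta\in[0,1]$, $s=H\theta$, let $(j(s),v)$ be a regular state, and put $J=J(s,v)$. On a neighborhood of $\theta$ in $[0,1]$ there is a Lipschitz curve $\chi\ge0$, supported in $J$, with*

$$W(\chi(\theta'))=0,\qquad\lambda(\chi(\theta'))=1,\qquad\sigma(\chi(\theta'))=\theta'.$$

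*The point $\hat x(\theta,v)=\chi(\theta)$ satisfies $\partial_aW(\hat x)\ge\frac18$ for $a\notin J$. Furthermore, for all $d\in\mathbb R^N$,*

$$W(d)+C\bigl(\lambda(d)^2+\sigma(d)^2\bigr)\ge\tfrac14\|d\|^2-C\sum_{a\notin J}d_a^2 . \tag{3-6}$$

*Proof.* For $t\in[0,1]$ with $|t-\theta|\le1/(4H)$, let $\rho(t)$ be the value of $\sigma/\lambda$ at $\zeta(Ht)$. Then

$$\rho(t)-t=(1-t)\frac{\eta\nu(\zeta(Ht))}{1+\eta\nu(\zeta(Ht))}.$$

This function and its Lipschitz constant are bounded by $C\eta$. For small $\eta$, therefore, $\rho$ is increasing with a Lipschitz inverse, $|\rho(t)-t|<1/(4H)$, and $1\le\lambda(\zeta(Ht))\le2$.

If $1$ is in the domain, then $\rho(1)=1$. If $0$ is in the domain, then $j(s)=0$, so $v=v_0$ and $\rho(0)=0$. Hence the range of $\rho$ is a neighborhood of $\theta$ in $[0,1]$. Define

$$\chi(\rho(t))=\zeta(Ht)/\lambda(\zeta(Ht)).$$

The bound on $\partial_aW$ follows from (3-2) and (3-3).

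For $d$ supported in $J$ we have $W(d)=W_0(\pi d)$ and $\|\pi d\|=\|d\|$. For arbitrary $d$, Lemma 3.1 and Young's inequality then give

$$W(d)+C(d_p^2+d_q^2)\ge\tfrac13\|d\|^2-C\sum_{a\notin J}d_a^2 .$$

Since $d_p^2+d_q^2\le4(\lambda(d)^2+\sigma(d)^2)+2\eta^2N\|d\|^2$, (3-6) follows for small $\eta$. Q.E.D.

**Lemma 3.3.** *The following holds when $\eta,\varepsilon\le1/C$. Let $x\ge0$, $\lambda(x)=1$, $W(x)\le\varepsilon$ and $\theta=\sigma(x)$. Then $x$ determines a state $(j(H\theta),v)$, computable in polynomial time for rational $x$. If this state is regular, then $\hat x=\hat x(\theta,v)$ satisfies*

$$\nabla W(x)^T(x-\hat x)\ge\tfrac12\|x-\hat x\|^2 . \tag{3-7}$$

*Proof.* Put $s=H\theta$. We have $q=1-\theta$, and (3-4) gives $|p-\theta|\le C\eta$. By Lemma 3.1, for small $\eta$ and $\varepsilon$,

$$\|\pi x-\xi[s]\|\le\sqrt\varepsilon+C\eta\le\tfrac14 .$$

At each gate of the inner window select a label whose variable is largest. By (3-1), this variable is at least $1/32$. Take $\varepsilon<2^{-10}$. By (3-2), selected labels of linked gates agree. By (3-1) and the conflicts (b), the code wires of the reference block carry $\gamma(j(s))$. The selected labels thus describe an execution of that block satisfying its restrictions. Its input is a state $(j(s),v)$.

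Suppose this state is regular. The reference block touches every wire and all gates are permutations. Induction outward from that block therefore shows that all selected labels agree with the run. Every guard in (3-3) is consequently at least $1/32$ at $x$, and (3-2) gives $x_a\le32\varepsilon$ for $a\notin J$.

For $d=x-\hat x$ we have $\lambda(d)=\sigma(d)=0$. Using $\nabla W(\hat x)^T\hat x=0$, $\nabla W(\hat x)\ge0$ and Lemma 3.2, we obtain

$$\nabla W(x)^Td=\nabla W(\hat x)^Tx+2W(d)\ge\sum_{a\notin J}\bigl(\tfrac18x_a-Cx_a^2\bigr)+\tfrac12\|d\|^2 .$$

For small $\varepsilon$ every term of the sum is nonnegative. Q.E.D.

From now on $\eta$ and $\varepsilon$ are fixed positive numbers for which both lemmas hold.

## 4. STATIONARY SOLUTIONS OF THE FUNCTION $F_\mu$.

Introduce two more nonnegative variables $b,u$. Writing $\lambda=\lambda(x)$ and $\sigma=\sigma(x)$, define for $\mu\le4$

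$$F_\mu(x,b,u)=MW(x)+\frac A2\bigl[(b+\lambda-\mu)^2+(u+\sigma-2\mu+4)^2\bigr]+Kb\sigma+b+u .$$

With $C$ large enough for (3-5) and (3-6), we choose

$$K\ge\max\{8,\ 4C/(\eta\varepsilon)\},\qquad M=2K/\varepsilon,\qquad A\ge\max\{K,\ 2MC\}.$$

The term $MW$ makes an inconsistent configuration shrink. As it shrinks, $b$ grows, and $Kb\sigma$ pushes it toward the initial ray through $x^0$. The large weight $A$ supplies strong stability. The variables $b,u$ keep the lower bounds (4-1) independent of $A$.

Put

$$\alpha=A(b+\lambda-\mu),\qquad\beta=A(u+\sigma-2\mu+4)+Kb,$$

so that $\nabla_xF_\mu=M\nabla W+\alpha\nabla\lambda+\beta\nabla\sigma$. At a stationary solution on the nonnegative orthant we have $\nabla_xF_\mu\ge0$ and

$$\partial_bF_\mu=\alpha+K\sigma+1\ge0,\qquad\partial_uF_\mu=\beta-Kb+1\ge0, \tag{4-1}$$

$$x^T\nabla_xF_\mu=2MW(x)+\alpha\lambda+\beta\sigma=0 . \tag{4-2}$$

Multiplying $\nabla_xF_\mu\ge0$ by $x^0$ and using (3-5) gives

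$$-\alpha\le MC\sigma/\eta . \tag{4-3}$$

**Lemma 4.1.** *At every stationary solution with $x\ne0$, we have $\lambda>0$ and $W(x)\le\varepsilon\lambda^2$.*

*Proof.* If $\lambda=0$, then $\sigma=0$, and (4-2) and (3-4) give $x=0$. If $\lambda\ge1/K$, then (4-1) and (4-2) give

$$2MW(x)\le(1+K\sigma)\lambda+\sigma\le3K\lambda^2,$$

which suffices.

Let $0<\lambda<1/K$. Then $\alpha\ge-2$. We claim that $\beta\ge K/4$. For $\mu\le1$ the definition gives $\beta\ge2A$. For $\mu>1$ we have $b=\mu-\lambda+\alpha/A\ge\frac12$, so (4-1) gives $\beta\ge K/2-1\ge K/4$.

By (4-2), $\beta\sigma\le2\lambda$, and hence $\sigma\le8\lambda/K$. Finally, (4-2) and (4-3) give

$$2MW(x)\le-\alpha\lambda\le\frac{8MC}{\eta K}\lambda^2\le2M\varepsilon\lambda^2 .$$

Q.E.D.

Thus every stationary solution with $x\ne0$ has a state, obtained by applying Lemma 3.3 to $x/\lambda$.

**Lemma 4.2.** *Let $(x,b,u)$ be stationary, and suppose that $x=0$ or that its state $(j,v)$ is regular. Then*

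$$b=u=0,\qquad\lambda=\mu^+,\qquad\sigma=(2\mu-4)^+,$$

*and $x=\lambda\hat x(\sigma/\lambda,v)$ if $x\ne0$. The Hessian of $F_\mu$ is positive definite on the coordinates whose partial derivatives vanish.*

*Conversely, the origin is stationary for $\mu\le0$. If $0<\mu\le4$, $\theta=(2\mu-4)^+/\mu$, and $(j(H\theta),v)$ is a regular state, then $(\mu\hat x(\theta,v),0,0)$ is stationary and has that state.*

*Proof.* First let $x=0$. By (4-3), $\alpha\ge0$. So $\partial_bF_\mu>0$, $b=0$ and $\mu\le0$. Then $\beta>0$, $\partial_uF_\mu>0$ and $u=0$. Since $\beta>0$, all coordinates with zero partial derivative lie in the support of $x^0$, and hence in $J=J(0,v_0)$.

Now let $x\ne0$, $\theta=\sigma/\lambda$ and $\hat x=\hat x(\theta,v)$. Stationarity gives

$$0\le\nabla_xF_\mu^T(\lambda\hat x-x)=-M\lambda^2\,\nabla W(x/\lambda)^T(x/\lambda-\hat x).$$

By (3-7), $x=\lambda\hat x$. Hence (4-2) becomes $\alpha=-\beta\theta$.

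Along the curve of Lemma 3.2, both $\hat x$ and $\chi(\theta')$ are zeros of $W$, so

$$\nabla W(\hat x)^T\chi(\theta')=-W(\chi(\theta')-\hat x)=O(|\theta'-\theta|^2).$$

Consequently

$$0\le\nabla_xF_\mu^T\chi(\theta')=\beta(\theta'-\theta)+O(|\theta'-\theta|^2).$$

Thus $\beta\le0$ if $\theta>0$, and $\beta\ge0$ if $\theta<1$. In all cases $\alpha\ge0$. It follows that $\partial_bF_\mu>0$, $b=0$ and $\lambda\ge\mu$.

If $\beta<0$, then $\theta=1$ and $\lambda=\sigma<2\mu-4\le\mu$, a contradiction. So $\beta\ge0$. This gives $\partial_uF_\mu>0$, $u=0$ and $\alpha=\beta\theta=0$. The values of $\lambda$ and $\sigma$ follow. For $a\notin J=J(H\theta,v)$ we have $\partial_aF_\mu\ge M\lambda/8>0$.

In both cases the coordinates with zero partial derivative lie in $J$. On these coordinates the quadratic part of $F_\mu$ is $MW+\frac A2(\lambda^2+\sigma^2)$, which is positive definite by (3-6).

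For the converse, the gradient at the origin is nonnegative when $\mu\le0$. At the other stated points, $W=\alpha=\beta\sigma=0$ and $\beta\ge0$. So the gradient is nonnegative by (3-2), and it is orthogonal to the point. The labels selected in Lemma 3.3 are those of the run. Q.E.D.

It remains to put the problem into the form P($\tau$).

**Lemma 4.3.** *One can construct $(Q,c)$ in polynomial time so that, for all $\tau\ge0$, the stationary solutions to P($\tau$) correspond bijectively to those of $F_{4-\tau}$ on the orthant. The correspondence is continuous in the solution and in $\tau$, and is computable in polynomial time in both directions. Solutions satisfying the hypothesis of Lemma 4.2 correspond to s-stable solutions.*

*Proof.* Suppose that $\mu\le4$, $(x,b,u)\ge0$ and $(x,b,u)^T\nabla F_\mu\le0$. Then

$$2MW(x)+A(b+\lambda)^2+A(u+\sigma)^2\le A\mu(b+\lambda)+A(2\mu-4)(u+\sigma).$$

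For $\mu\le0$, this and (3-4) force $(x,b,u)=0$. In general they give $\lambda\le5$, $W(x)\le4A/M$, and thus $e^Tx<B$ for a computable $B$ independent of $\mu$.

Add a variable $w\ge0$, write $X=(x,b,u,w)$, and set

$$G_\mu(X)=F_\mu(x,b,u)+\tfrac12\psi^2,\qquad\psi=w+e^Tx-\mu-B .$$

At a stationary solution of $G_\mu$ we have $\psi\ge0$ and $(x,b,u)^T\nabla F_\mu=-\psi e^Tx\le0$. If $\mu>0$, then $e^Tx<B$ implies $w>0$ and $\psi=0$. If $\mu\le0$, then $(x,b,u)=0$. It follows that the stationary solutions of $G_\mu$ are exactly those of $F_\mu$, extended by $w=(\mu+B-e^Tx)^+$.

At these points the added term decreases no partial derivative. It adds $(d_w+e^Td_x)^2$ to the Hessian form. So the positive definiteness in Lemma 4.2 carries over to $G_\mu$.

Up to a term independent of $X$, we have $G_{4-\tau}=G_4+\tau\delta^TX$, where

$$\delta^TX=A(b+\lambda)+2A(u+\sigma)+w+e^Tx .$$

Every component of $\delta$ is positive. By (3-4), the quadratic part of $G_4$ is at least $\|X\|^2/C$ on the orthant. Hence $X\ge0$, $\tau\ge0$ and $X^T\nabla G_{4-\tau}(X)\le0$ imply $\|X\|\le C\|\nabla G_4(0)\|$. Choose $U$ so that $\delta_aX_a<U$ for every such $X$ and every $a$.

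A stationary solution on the orthant, or on the box $0\le\delta_aX_a\le U$, satisfies $X^T\nabla G_{4-\tau}(X)\le0$, because the origin is feasible. So the two problems have the same stationary solutions, and no upper bound is active at any of them. Take $\delta_aX_a/U$ as new variables and divide the objective by $U$. Up to a constant, the result has the form P($\tau$). Lemma 2.1 gives the assertion on s-stability. Q.E.D.

## 5. MAIN RESULTS.

**Theorem 5.1.** *STABLE PATH is UEOPL-hard under promise-preserving reductions.*

*Proof.* Take an instance of LAYERS. If $(0,v_0)$ is irregular, it is already an answer. Otherwise apply Lemma 4.3. Given an answer to STABLE PATH, pass to $F_\mu$ and compute the state of each of its points with $x\ne0$. If one of these states is irregular, we are done. Otherwise Lemma 4.2 applies to all its points.

An answer (1-1) has $\mu=4$, so $\lambda=\sigma=4$, and its state lies in layer $j(H)=T$. An answer (1-2) is impossible by Lemma 4.3. In an answer (1-3) both points have the same $\lambda$ and $\sigma$. Since they are distinct, $\lambda>0$. Their states lie in the same layer, and are distinct because $x=\lambda\hat x(\sigma/\lambda,v)$.

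If the instance of LAYERS has no violation, every state is regular. Then Condition 1.1 holds by Lemma 4.3, and (1-3) is excluded by Lemma 2.2. The theorem follows from Lemma 2.3. Q.E.D.

**Theorem 5.2.** *STABLE PATH belongs to UEOPL, by a promise-preserving reduction.*

*Proof.* A *pattern* specifies a set $I$ with $Q_{II}$ nonsingular, and a value $0$ or $1$ for each remaining coordinate. The equations $g_I=0$ then make $x$ and $g$ affine functions of $\tau$. Call $\tau$ *critical* if, for some pattern, it is a zero of a nonconstant function among $x_i$, $1-x_i$, $g_i$.

By Cramer's rule, critical values are fractions with denominators at most some $\Delta$, computable in polynomial time. Put $T=\kappa\Delta^2+1$ and $\tau_j=\kappa(1-j/T)$. Each interval $[\tau_{j+1},\tau_j]$ contains at most one critical value. Let $V_j$ consist of the s-stable stationary solutions to P($\tau_j$). Each is encoded by its own pattern, with $I=\{i:0<x_i<1\}$. Membership is decidable in polynomial time by Lemma 2.1, and $V_0$ contains only the origin.

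From an s-stable $(x,\tau)$ we seek a segment $(x+td,\tau\pm t)$ of stationary solutions. The conditions are $d_i=0$ outside $I\cup D$, $(Qd\pm e)_I=0$, and the sign and complementarity conditions on $D$. Eliminate $d_I$ and reverse the signs of the coordinates at their upper bounds. By Lemma 2.1, what remains is a linear complementarity problem with a symmetric positive definite matrix. It is equivalent to a strictly convex quadratic program, and is solvable in polynomial time [12].

Follow the segment as long as it is stationary, up to the next grid value. It belongs to a pattern with free set $I\cup\operatorname{supp}d$, so it can stop early only at a critical value. If it stops early at an s-stable point, repeat the procedure. The second segment reaches the grid value. This defines $S_j^+$ for decreasing $\tau$ and $S_j^-$ for increasing $\tau$. If an endpoint of a segment is not s-stable, the map returns a string which encodes no pattern.

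A state in layer $T$ gives (1-1), and two states in one layer give (1-3). From an irregular state, a step in one of the two directions followed by a step back either meets a point (1-2) or returns to a different solution, giving (1-3). Under Condition 1.1 neither occurs, so all states are regular. Apply Lemma 2.3. Q.E.D.

**Corollary 5.3.** *STABLE PATH is UEOPL-complete. Computing the minimum solution of P(0), given that Condition 1.1 holds, is PromiseUEOPL-complete.*

**Corollary 5.4.** *For rational data in binary, it is PromiseUEOPL-hard to compute the exact minimum solution of a quadratic program over $[0,1]^n$, given that the program has exactly one stationary solution and that this solution is s-stable.*

*Proof of the corollaries.* Combine Theorems 5.1 and 5.2 with Lemma 2.2. Q.E.D.

By the membership results of [6], a polynomial-time algorithm for the programs of Corollary 5.4 would give such algorithms for P-matrix complementarity problems, simple stochastic games and unique sink orientations. The hard instances of Bitansky, Paneth and Rosen [2] and Hubáček and Yogev [10] have a unique line, as observed in [6]. Hence no such algorithm exists under the cryptographic assumptions of those papers, which include indistinguishability obfuscation.

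## 6. AN APPLICATION TO CONTINUOUS DEFORMATION METHODS.

A method which traces a path can test s-stability as it goes, but it does not see other components of $\Sigma$. This suggests two further problems.

**Theorem 6.1.** *Finding an answer of type (1-1) or (1-2) is CLS-complete.*

*Proof.* Finding (1-1) alone is in CLS [5]. In the proof of Theorem 5.1, answers (1-1) and (1-2) yield an irregular state or a state in layer $T$. Hardness follows from Lemma 2.3 and $\mathrm{EOPL}=\mathrm{CLS}$. Q.E.D.

**Theorem 6.2.** *Given that all points of $\Sigma^0$ are s-stable, computing the $x$ with $(x,0)\in\Sigma^0$ is PSPACE-complete as a search problem.*

*Proof.* The point exists and is unique by Lemma 2.2. Performing the $T$ steps in the proof of Theorem 5.2 computes it in polynomial space.

For hardness, take circuits $S^\pm$ on strings of length $n_0$ with $S^-(0)=0\ne S^+(0)$. It is PSPACE-complete to compute the first end reached from $0$ by iterating $S^+$ [8, 17]. Put $T=2^{n_0}$, let $V_j$ consist of all pairs $(v,m)$ with $0\le m\le j$, and start at $(0,0)$. Define

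$$S_j^+(v,m)=\begin{cases}(v,m+1)&\text{if }v\text{ is an end},\\(S^+(v),m)&\text{otherwise},\end{cases}\qquad
S_j^-(v,m)=\begin{cases}(v,m-1)&\text{if }m>0,\\(S^-(v),0)&\text{otherwise}.\end{cases}$$

The states reached from the start are regular, and the last one contains the required end.

Their runs coincide. So $\zeta$ and $\rho$ in Lemma 3.2 are defined along the whole line, and the points $\hat x$ form one continuous curve for $\theta\in[0,1]$. Lemmas 4.2 and 4.3 give a continuous curve of s-stable stationary solutions for $0\le\tau\le\kappa$. Its graph is connected and closed, and it is open in $\Sigma$ by Lemma 2.1. It is therefore $\Sigma^0$. The state of its point at $\tau=0$ gives the required end. Q.E.D.

## 7. CONCLUDING REMARKS.

In the instances of Lemma 4.3 the matrix $Q$ is symmetric and strictly copositive, and the stationary solutions are exactly the solutions of

$$x\ge0,\qquad Qx+c+\tau e\ge0,\qquad x^T(Qx+c+\tau e)=0 .$$

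Thus symmetric linear complementarity problems which are uniquely solvable along the whole ray $c+\tau e$, $\tau\ge0$, are PromiseUEOPL-hard. A P-matrix gives unique solvability for every right-hand side. The conjecture in [6] that this smaller class is UEOPL-hard is not settled here.

Our construction uses exponentially large numbers, and the results concern exact solutions. They are consistent with Ye's algorithm [18], which finds approximate stationary solutions in time polynomial in the inverse accuracy. We have not determined whether Corollary 5.3 holds for data written in unary.
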